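# Joint Selection by Regularized PQL without Growing Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized penalized quasi-likelihood (PQL) selects fixed and random effects in generalized linear mixed models by maximizing a concave function. Its existing theory requires every cluster to grow, since PQL is otherwise inconsistent. We show that selection consistency does not require such growth. We consider a class of canonical link models that includes normal, Bernoulli and Poisson responses, with a fixed number of candidate effects, a given working covariance matrix, and adaptive weights from a root-$n$ consistent preliminary estimate. Under design conditions, and for tuning parameters in an explicit range, regularized PQL selects the true model with probability tending to one, whether the cluster sizes are bounded, growing, or a mixture of the two. This holds even when the estimate of a non-zero coefficient converges to zero. For tuning parameters in this range of order at most $n^{1/2}$, the error in the fixed effects is $O_p(n^{-1/2}+m_H^{-1})$, where $n$ is the number of clusters and $m_H$ is their harmonic mean size. Examples show that this rate cannot be improved and that, for a fixed common cluster size, the range of tuning parameters cannot be widened.

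**Keywords:** adaptive lasso, generalized linear mixed models, group lasso, quasi-likelihood, unbalanced clusters, variable selection

# 1 Introduction

Choosing a generalized linear mixed model (GLMM) means deciding which covariates need a fixed effect and which need a random effect. One approach penalizes the marginal likelihood (Bondell et al., 2010; Ibrahim et al., 2011; Hui et al., 2017b), but for non-normal responses this involves numerical integration at every value of the tuning parameter. Hui et al. (2017a) avoided this cost by penalizing the penalized quasi-likelihood (PQL) of Breslow and Clayton (1993). Their method, regularized PQL, applies an adaptive lasso (Zou, 2006) to the fixed effects and a group penalty to the random coefficients, as Fan and Li (2012) had done for linear mixed models.

The main theorem of Hui et al. (2017a) concerns $n$ clusters whose sizes all diverge, but more slowly than $n$. It asserts selection consistency and the estimation rate $m_1^{-1/2}$, where $m_1$ is the smallest cluster size. Growth of all clusters is also assumed in the PQL theory of Vonesh et al. (2002) and in the selection theory of Hui (2021). Ning et al. (2024) obtained asymptotic normality of unregularized PQL for clusters of a common order $m$ with $n/m^2\to0$. They assume that the fixed and random effects share their covariates and that the variance function is bounded away from zero and infinity. For related results on the likelihood and its approximations in large clusters, see Vonesh (1996), Nie (2007), Jiang et al. (2022) and Gao et al. (2026). The growth assumption is natural for PQL, which is asymptotically biased in bounded clusters (Breslow and Lin, 1995). It does, however, exclude longitudinal studies with a few visits per subject.

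In this article we remove the growth assumption. The obstacle is that, in bounded clusters, the bias of PQL can cancel a non-zero coefficient exactly. The usual argument, in which non-zero coefficients survive because they are consistently estimated, then fails. We show instead that the estimate fluctuates too much to equal zero.

Our contributions, all under conditions (C1)–(C5) below or the stated variations of them, are as follows.

1. We prove selection consistency without requiring any cluster to grow, and without requiring the clusters to be of comparable size or smaller than $n$.
2. For tuning parameters $\lambda=O(n^{1/2})$, we improve the rate $m_1^{-1/2}$ to $n^{-1/2}+m_H^{-1}$, where $m_H$ is the harmonic mean cluster size. Both terms are attained.
3. We cover Bernoulli and Poisson responses, whose variance functions are not bounded away from zero.
4. For a fixed common cluster size, we find the exact range of tuning parameters that gives selection consistency throughout our class of models.

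# 2 Generalized Linear Mixed Models

There are $n$ independent clusters, labeled so that their sizes satisfy $m_1\le\dots\le m_n$. Put
$$N=\sum_i m_i,\qquad \bar m=N/n,\qquad m_H=\Big(n^{-1}\sum_i m_i^{-1}\Big)^{-1},$$
so that $m_1\le m_H\le\bar m$. Observation $j$ in cluster $i$ has non-random covariates $x_{ij}\in\mathbb R^{p_f}$ and $z_{ij}\in\mathbb R^{p_r}$. Given the random effects, the responses are independent with densities
$$f(y_{ij}\mid\beta,b_i)=\exp[\{y_{ij}\eta_{ij}-a(\eta_{ij})\}/\phi+c(y_{ij},\phi)],\qquad \eta_{ij}=x_{ij}^T\beta+z_{ij}^Tb_i .$$
The true fixed effects are $\beta_0$, and the true random effects $b_{0i}$ are independent $N(0,D_0)$ vectors. The cluster sizes and covariates may change with $n$, while $p_f$, $p_r$, $\beta_0$, $D_0$ and $\phi$ do not. The true model consists of the sets
$$S=\{k:\beta_{0k}\ne0\},\qquad R=\{l:D_{0,ll}>0\},$$
which we take to be non-empty.

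For a working covariance matrix $D$ with Moore–Penrose inverse $D^-$, the PQL is
$$\ell_{\rm PQL}(\beta,b)=\sum_{i,j}\log f(y_{ij}\mid\beta,b_i)-\frac12\sum_i b_i^TD^-b_i .$$
We do not require $D=D_0$.

# 3 Regularized PQL Estimation

Let $(\tilde\beta,\tilde D)$ be a preliminary estimate from the full model, let $\kappa>0$, and set $v_k=|\tilde\beta_k|^{-\kappa}$ and $w_l=|\tilde D_{ll}|^{-\kappa}$. Write $b_{\bullet l}=(b_{1l},\dots,b_{nl})$.

**Definition** (Hui et al., 2017a). *Given $D$ and $\lambda>0$, the regularized PQL estimate $(\hat\beta,\hat b)$ maximizes*
$$\ell_{\rm PQL}(\beta,b)-\lambda\sum_{k=1}^{p_f}v_k|\beta_k|-\lambda\sum_{l=1}^{p_r}w_l\|b_{\bullet l}\|. \tag{1}$$

An infinite weight forces the corresponding coefficients to be zero. The selected model is $\hat S=\{k:\hat\beta_k\neq0\}$ and $\hat R=\{l:\hat b_{\bullet l}\ne0\}$.

On a selected group, the last penalty acts as an extra ridge penalty with coefficient $\lambda w_l/\|\hat b_{\bullet l}\|$, as in the local quadratic approximation of Fan and Li (2001). The norm in the denominator will be of order $n^{1/2}$, so we measure the total shrinkage by
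$$\tau=1+\lambda n^{-1/2}.$$

# 4 Asymptotic Properties

Let $X_i$ and $Z_i$ be the design matrices of cluster $i$, restricted to the columns in $S$ and $R$. Regressing the first on the second gives
$$X_i=Z_iA_i+F_i,\qquad A_i=(Z_i^TZ_i)^{-1}Z_i^TX_i,\qquad Z_i^TF_i=0 .$$
All limits are taken as $n\to\infty$. We write $\alpha_n\ll\alpha_n'$ for $\alpha_n/\alpha_n'\to0$, and $c,C$ for positive constants. The conditions are as follows.

**(C1)** The function $a$ is finite on $\mathbb R$, with $a''>0$ and $|a'''|\le La''$ for a constant $L$. Every point in the convex hull of the support $\mathcal Y$ of the response lies within a fixed distance of $\mathcal Y$.

**(C2)** All covariates are uniformly bounded, and $m_i^{-1}Z_i^TZ_i\succeq cI$ for all $i$. For each $\pi\in(0,1]$, the smallest eigenvalue of $n^{-1}\sum_{i\le\pi n}m_i^{-1}X_i^TX_i$ has a positive lower limit.

**(C3)** There is a fixed subspace $V\subseteq\mathbb R^{|S|}$ such that $F_iu=0$ for all $i$ and $u\in V$, and $n\|u\|^2+\sum_i\|F_iu\|^2\ge cN\|u\|^2$ for all $u\perp V$.

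**(C4)** The matrix $D$ is fixed and positive semi-definite, and $K_0=\phi(D^-)_{RR}$ is positive definite. Also $\|\tilde\beta-\beta_0\|+\|\tilde D-D_0\|=O_p(\delta_n)$, where $n^{-1/2}\le\delta_n\to0$.

**(C5)** The tuning parameter is non-random and satisfies (a) $\lambda\delta_n\ll m_H$ and (b) $\lambda\delta_n^{-\kappa}\gg N^{1/2}+n\tau$.

The derivative bound in (C1) is the self-concordance condition of Bach (2010). Normal, binomial and Poisson responses satisfy (C1). Condition (C2) requires $m_i\ge|R|$. It is implied by the design condition of Hui et al. (2017a) and, unlike that condition, allows an intercept together with cluster-level covariates.

In (C3), $V$ contains the directions that the random effects can absorb, and the other directions must vary within clusters. The condition holds automatically if $\bar m$ is bounded (take $V=\{0\}$) or if $X_i=Z_i$ (take $V=\mathbb R^{|S|}$). We write $P$ for the orthogonal projection onto $V$, and $P_\perp=I-P$.

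Condition (C4) allows any positive definite $D$. Hui et al. (2017a) use maximum likelihood for the preliminary estimate, with $\delta_n=n^{-1/2}$. For this rate, (C5) is equivalent to
$$\kappa>1,\qquad (n+N^{1/2})\,n^{-\kappa/2}\ll\lambda\ll n^{1/2}m_H . \tag{2}$$
For $\kappa>1$ the range is non-empty whenever $\bar m\ll n^\kappa m_H^2$. For example, $\kappa=2$ and $\lambda=n^{1/4}$ satisfy (2) for all cluster sizes with $\bar m\ll n^{3/2}$.

**Theorem 1.** *Assume (C1)–(C5).*

*(i) With probability tending to one, (1) has a unique maximizer, and $\hat S=S$ and $\hat R=R$.*

*(ii) The estimates satisfy*
$$\|\hat\beta-\beta_0\|=O_p\Big(n^{-1/2}+\frac{\tau}{m_H}\Big),\qquad \|P_\perp(\hat\beta_S-\beta_{0S})\|=O_p\Big(N^{-1/2}+\frac{\tau}{\bar m}\Big),$$
*and, for any non-random sequence of indices $i$,*
$$\|\hat b_i-b_{0i}\|=O_p\Big(m_i^{-1/2}+\frac\tau{m_i}+n^{-1/2}+\frac{\tau}{m_H}\Big).$$

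*(iii) If also $\lambda\ll n^{1/2}\ll m_H$, then*
$$\hat\beta_S-\beta_{0S}=\Big(\sum_iPA_i^TK_0A_iP\Big)^{-}\sum_iPA_i^TK_0b_{0i,R}+o_p(n^{-1/2}).$$
*In particular, when $X_i=Z_i$, $n^{1/2}(\hat\beta_S-\beta_{0S})$ converges in distribution to $N(0,D_{0,RR})$.*

Part (i) includes bounded clusters, for which the first bound in (ii) says only that $\hat\beta=O_p(1)$. In the regime $m_1\to\infty$, $m_n/n\to0$ of Hui et al. (2017a), and with $\lambda=O(n^{1/2})$, that bound is $o_p(m_1^{-1/2})$. It also shows that a vanishing fraction of small clusters does not prevent consistency. Part (iii) extends the limit law in Theorem 2 of Ning et al. (2024) to regularized estimates, unbalanced clusters, and Bernoulli and Poisson responses.

## 4.1 Preliminary Estimates

The rate in (C4) is a hypothesis on the preliminary estimate. We verify it for two estimates that involve no integration.

For Poisson responses, put $\psi_{ij}=x_{ij}^T\beta+z_{ij}^T\Sigma z_{ij}/2$ and $\psi_{ijk}=\psi_{ij}+\psi_{ik}+z_{ij}^T\Sigma z_{ik}$. Consider the following concave function of $\beta$ and the symmetric matrix $\Sigma$:
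$$\sum_i\Big[\frac1{m_i}\sum_j\big(y_{ij}\psi_{ij}-e^{\psi_{ij}}\big)+\frac1{m_i^2}\sum_{j,k}\big\{y_{ij}(y_{ik}-1_{j=k})\psi_{ijk}-e^{\psi_{ijk}}\big\}\Big]. \tag{3}$$
Its maximizer is a method of moments estimate of a standard kind.

**Proposition 1.** *Assume (C1), and that (C2) holds for the design matrices of the full model.*

*(a) For Poisson responses, the maximizer $(\tilde\beta,\tilde D)$ of (3) has rate $\delta_n=n^{-1/2}$.*

*(b) Suppose that (C3) holds for the full model, $D$ is fixed and positive definite, and $m_H\to\infty$. Then the unregularized PQL estimate $(\tilde\beta,\tilde b)$, with $\tilde D=n^{-1}\sum_i\tilde b_i\tilde b_i^T$, has rate $\delta_n=n^{-1/2}+m_H^{-1}$.*

In case (b), if $m_H\ge n^c$ and $N\le n^C$, then (C5) holds with $\lambda=1$ and $\kappa$ large enough.

## 4.2 Sharpness

The three examples below have one candidate random effect, with true variance $\sigma^2>0$ and any fixed working variance $D>0$, including $D=\sigma^2$. Each satisfies (C1)–(C3).

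**Theorem 2.** *Assume (C4) with $\delta_n=n^{-1/2}$.*

*(a) Let $y_{ij}\sim N(\beta+b_i,1)$, with $\beta_0=1$, $\sigma\le1$ and $m_i=m$. If $\lambda/(n^{1/2}m)\not\to0$, then $\limsup\Pr(\hat b=0)=1$ for all sufficiently small $\sigma$. If $m\to\infty$ and $\lambda\gg N^{1/2}$, then $m^{1/2}\max_{i\le2}|\hat b_i-b_{0i}|\to\infty$ in probability.*

*(b) Let the responses be Poisson with $\eta_{ij}=\beta_1+\beta_2x_i+(1+x_i)b_i$, where $x_i=i\bmod2$. Let $m_i=m$ be fixed and $\lambda\ll n^{1/2}$. For all sufficiently negative $\beta_{01}$:*

- *if $\beta_{02}=-\sigma^2$, then $\hat\beta_2$ converges in probability to a positive number;*
- *for some $\beta_{02}\ne0$, $\hat\beta_2$ converges in probability to zero;*
- *if $\beta_{02}=0$ and $n^{1/2}\tilde\beta_2$ has a non-degenerate normal limit, as it does for the maximizer of (3), then $\Pr(\hat\beta_2=0)\to1$ only if $\lambda\gg n^{1-\kappa/2}$.*

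*(c) Let the responses be Poisson with $\eta_{ij}=\beta+b_i$. Let $n_1$ clusters have size one and the others size $n$, where $n^{1/2}\ll n_1\ll n$, and let $\lambda\ll n^{1/2}$. For all sufficiently negative $\beta_0$, $m_H(\hat\beta-\beta_0)$ converges in probability to a positive number.*

Part (c) shows that the term $m_H^{-1}$ in Theorem 1 is attained, and Theorem 1(iii) does the same for $n^{-1/2}$. Part (b) shows that selection consistency in bounded clusters cannot be strengthened to sign consistency. Parts (a) and (b), combined with (2), give the following.

**Corollary 1.** *Fix a common cluster size $m$. A sequence $\lambda$ gives selection consistency for every model and preliminary estimate satisfying (C1)–(C4) with $\delta_n=n^{-1/2}$ if and only if*
$$n^{1-\kappa/2}\ll\lambda\ll n^{1/2}.$$
*Such a sequence exists if and only if $\kappa>1$.*

Part (a) also explains why we do not keep the upper bound $\lambda\ll N/m_1^{1/2}$ of Hui et al. (2017a). For equal sizes $1\ll m\ll n$, that bound admits $\lambda\gg N^{1/2}$, where the rate $m^{-1/2}$ for $\hat b_i$ fails. It also admits values that remove a true random effect. This does not formally contradict their theorem, because their Hessian condition, as stated in the manuscript version, cannot hold. It asks for a positive lower bound on the eigenvalues of $N^{-1}$ times the negative Hessian in $(\beta,b)$, whereas the diagonal entries belonging to $b_1$ are $O_p(m_1/N)$. Our (C3) replaces that condition.

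# 5 Discussion

Under our conditions, estimation and selection by regularized PQL place different demands on the cluster sizes. Estimation is consistent once the harmonic mean size diverges, while selection is consistent even if no cluster grows. In bounded clusters the selected coefficients can have the wrong sign. This supports the recommendation of Hui et al. (2017a) to refit the selected model by maximum likelihood.

The results have three limitations. First, in bounded clusters the null effects are removed through the adaptive weights, so the consistent preliminary estimate is essential to our argument. We construct one for Poisson responses, but for Bernoulli responses in bounded clusters its existence depends on identifiability and remains an assumption. Second, $D$ and $\lambda$ are non-random, so we do not analyze iterative updating of $D$ or tuning by an information criterion. Third, the number of candidate effects is fixed.

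# A Auxiliary Lemmas

Unless stated otherwise, $\beta$ and $b_i$ are now restricted to the coordinates in $S$ and $R$. We multiply (1) by $\phi$ and absorb this factor into the weights. Write $d=\beta-\beta_0$, $\nu=\|P_\perp d\|$ and $\|u\|_H^2=u^THu$. For constants $\varrho,\Lambda\ge1$, let $\Theta=\mathcal B\times\mathcal K$, where
$$\mathcal B=\{\beta:\|Pd\|\le\varrho,\ \|P_\perp d\|\le\varrho\},\qquad \mathcal K=\{K=K^T:\Lambda^{-1}\tau I\preceq K\preceq\Lambda\tau I\}.$$
In this appendix we assume (C1)–(C3), and $\tau\ge1$ may be any sequence.

For $\theta=(\beta,K)\in\Theta$, define
$$f_i(\theta)=\max_b\Big[\sum_j\{y_{ij}\eta_{ij}-a(\eta_{ij})\}-\tfrac12b^TKb\Big].$$
The maximizer $b_i=b_i(\theta)$ is unique and smooth in $\theta$. At the maximizer, put $r_i=y_i-a'(\eta_i)$ and $W_i=\operatorname{diag}\{a''(\eta_{ij})\}$. Let $H_i=-\nabla_\beta^2f_i$. Then
$$Z_i^Tr_i=Kb_i,\qquad\nabla_\beta f_i=X_i^Tr_i,\qquad u^TH_iu=\min_h\{\|X_iu+Z_ih\|_{W_i}^2+\|h\|_K^2\}. \tag{4}$$
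The minimum is attained at $h=C_iu$, where $C_i=-(Z_i^TW_iZ_i+K)^{-1}Z_i^TW_iX_i$. Put $U=\sum_iX_i^Tr_i$ and $H=\sum_iH_i$.

Let $\eta_{0i}$ and $W_{0i}$ be the true linear predictor and weight matrix, and set
$$e_i=y_i-a'(\eta_{0i}),\qquad\chi_i=(Z_i^TW_{0i}Z_i)^{-1}Z_i^Te_i,\qquad\varepsilon_i=e_i-W_{0i}Z_i\chi_i .$$
These have mean zero given $b_{0i}$ and do not depend on $\theta$.

The symbol $T_i\ge1$ denotes a function of $(b_{0i},y_i)$, free of $\theta$, with $\sup_{i,n}\mathrm ET_i^k<\infty$ for every $k$. It may change from line to line. Condition (C1) gives
$$e^{-L|t|}\le a''(\eta+t)/a''(\eta)\le e^{L|t|}. \tag{5}$$
Since $b_{0i}$ is normal, $T_i^{-1}I\preceq W_{0i}\preceq T_iI$. The conditional cumulant generating function of $e_{ij}$ is at most $\phi t^2a''(\eta_{0ij})e^{L\phi|t|}/2$. Taking $t=\pm\{1+a''(\eta_{0ij})\}^{-1/2}$ shows that $\mathrm E(|e_{ij}|^k\mid b_{0i})\le C_ke^{C_k\|b_{0i}\|}$. The Marcinkiewicz–Zygmund inequality, applied conditionally, then gives
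$$\|Z_i^Te_i\|\le T_im_i^{1/2},\qquad\|\chi_i\|\le T_im_i^{-1/2},\qquad \mathrm E(x^T\varepsilon_i)^2\le Cm_i\|x\|_\infty^2 \tag{6}$$
for non-random $x$. By (C2) and (C3), $\|A_i\|\le C$ and $\|F_id\|_\infty\le C\nu$.

Finally, let $B(\eta,\eta_0)=a(\eta)-a(\eta_0)-a'(\eta_0)h$, where $h=\eta-\eta_0$. Then $B=\int_0^{|h|}(|h|-t)\,a''(\eta_0+t\operatorname{sign}h)\,dt$, and
$$B\ge e^{-L}a''(\eta_0)(|h|-1),\qquad a''(\eta)+|a'(\eta)-a'(\eta_0)|\le C\{a''(\eta_0)+B\}. \tag{7}$$
For $|h|\le1$ both bounds are immediate from (5). For $|h|>1$, restrict the integral to $[0,1]$ for the first, and split it at $|h|-1$ for the second. We put $\gamma_i=e^{-L}\min_ja''(\eta_{0ij})$.

**Lemma 1.** *For all $i$ and all $\theta\in\Theta$,*

*(a) $\|b_i\|\le T_i$ and $\operatorname{tr}W_i\le m_iT_i$;*

*(b) $\|b_i-b_{0i}+A_id-\chi_i\|\le T_i(\tau/m_i+\nu)$;*

*(c) $\|r_i-\varepsilon_i\|_1\le T_i(\tau+m_i\nu)$.*

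*Proof.* We drop the index $i$ and write $B_j=B(\eta_j,\eta_{0j})$. Comparing the maximizer with $b=0$ gives
$$\sum_jB_j+\tfrac12b^TKb\le\sum_jB(x_j^T\beta,\eta_{0j})+e^TZb\le mT+m^{1/2}T\|b\|. \tag{8}$$
By (C2), $\|Zb\|_1\ge\|Zb\|^2/\|Zb\|_\infty\ge cm\|b\|$. Hence (7) yields, for a single choice of $T$,
$$m\|b\|/T+\|b\|^2/(2\Lambda)\le mT+m^{1/2}T\|b\| .$$
If $m^{1/2}\ge2T^2$, the first term on the left gives $\|b\|\le2T^2$. Otherwise $m\le4T^4$, and the second term bounds $\|b\|$ by a polynomial in $T$. Thus $\|b\|\le T$ after enlarging $T$. Now (8) gives $\sum_jB_j\le mT$, and (7) gives
$$\operatorname{tr}W+\|a'(\eta)-a'(\eta_0)\|_1\le mT. \tag{9}$$
This proves (a).

Put $g=b-b_0+Ad$, so that $h=\eta-\eta_0=Zg+Fd$. At the point $b_0-Ad$, the gradient of the function being maximized has norm at most $T(m^{1/2}+m\nu+\tau)$. On the unit ball around that point, its negative Hessian is at least $(m/T)I$. Concavity along the ray to $b$ therefore gives $\min(1,\|g\|)\le T(m^{-1/2}+\nu+\tau/m)$. As $\|g\|\le T$ by (a),
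$$\|g\|\le T\{m^{-1/2}+\nu+\min(1,\tau/m)\}.$$

Let $q=a'(\eta)-a'(\eta_0)-W_0h$. Then $\|q\|_1\le mT\|h\|_\infty^2$, by Taylor's theorem if $\|h\|_\infty\le1$ and by (9) otherwise. Since $\min(1,x)^2\le x$ and $\nu\le\varrho$, it follows that $\|q\|_1\le T(\tau+m\nu)$. The first equation in (4) can be written as
$$Z^TW_0Z(g-\chi)=-Z^TW_0Fd-Z^Tq-Kb,$$
which proves (b). Part (c) follows from $r-\varepsilon=-W_0Z(g-\chi)-W_0Fd-q$. □

**Lemma 2.** *There are random variables $\Omega_n=O_p(1)$ with the following properties.*

*(a) For all $\theta\in\Theta$ and all $u$, $\ \Omega_nu^THu\ge n\|u\|^2+N\|P_\perp u\|^2$.*

*(b) Let $\theta_1,\theta_2\in\Theta$ with $\theta_2-\theta_1=(x,\Gamma)$, and let $\bar H$ be the average of $H$ over the segment joining them. Then $U(\theta_2)-U(\theta_1)=-\bar Hx+\zeta$, where*
$$\|\zeta\|_{\bar H^{-1}}\le\Omega_nn^{1/2}\|\Gamma\|.$$
*Moreover, the stacked vector $b=(b_1,\dots,b_n)$ satisfies*
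$$\|b(\theta_2)-b(\theta_1)\|\le\Omega_n(\|x\|_{\bar H}+n^{1/2}\|\Gamma\|).$$

*Proof.* Let $J_i=A_i^TA_i+F_i^TF_i$ and $J=\sum_iJ_i$. Since $m_i^{-1}X_i^TX_i\preceq CJ_i$, conditions (C2) and (C3) give $u^TJu\ge c(n\|u\|^2+N\|P_\perp u\|^2)$ for large $n$.

By Lemma 1(a) and (5), $W_i\succeq e^{-T_i}I$. Hence (4) gives $H_i\succeq e^{-T_i}J_i$, after enlarging $T_i$. For any $t$,
$$\mathrm E\operatorname{tr}\Big\{J^{-1}\sum_iJ_i1(T_i>t)\Big\}\le|S|\max_i\Pr(T_i>t)\le C/t .$$
So, with probability at least $1-2C/t$, we have $H\succeq e^{-t}J/2$ throughout $\Theta$. This proves (a).

Differentiating (4) along the segment gives
$$\dot b_i=C_ix-(Z_i^TW_iZ_i+K)^{-1}\Gamma b_i,\qquad\dot U=-Hx-\sum_iC_i^T\Gamma b_i .$$
By (4), $\sum_i\|C_iu\|^2\le\Lambda u^THu$. By Lemma 1(a), $\sup_\Theta\sum_i\|b_i\|^2=O_p(n)$. Integration and the Cauchy–Schwarz inequality prove (b). □

**Lemma 3.** *Let $\tau=1$, and let $\mathcal I$ be a non-random set of clusters of size at most a constant $M_0$.*

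*(a) For $g_i=X_i^Tr_i$ or $g_i=b_{il}^2$, the process $n^{-1/2}\sum_{i\in\mathcal I}(g_i-\mathrm Eg_i)$ on $\Theta$ has supremum norm and Hölder-$\frac12$ seminorm $O_p(1)$.*

*(b) $\operatorname{Var}\{h^Tr_i(\theta)\}\ge c\|h\|^2$ for all $i\in\mathcal I$, $\theta\in\Theta$ and $h\in\mathbb R^{m_i}$.*

*Proof.* By Lemma 1 and the formula for $\dot b_i$, both $g_i$ and its Lipschitz constant on $\Theta$ are bounded by $T_i$. The Marcinkiewicz–Zygmund inequality therefore bounds the $L^k$ norm of an increment of the process by $C_k\|\theta_1-\theta_2\|$, for every $k$. Part (a) follows from the Kolmogorov–Chentsov theorem.

For (b), take $\|h\|=1$ and drop the index $i$. The tuple $(m,X,Z,\theta,h)$ ranges over a compact set. The variance equals
$$\tfrac12\iint\{h^Tr(y)-h^Tr(y')\}^2p(y)p(y'),$$
where $p>0$ is the marginal density with respect to the product of the response laws at $\eta=0$. By Fatou's lemma, this is lower semi-continuous in the tuple. It therefore suffices to show, for each fixed tuple, that the continuous function $h^Tr(y)$ is not constant on $\mathcal Y^m$. With $G=ZK^{-1}Z^T$, the vector $r(y)$ is, for every $y\in\mathbb R^m$, the unique solution of
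$$y=r+a'(X\beta+Gr). \tag{10}$$

Suppose that $\mathcal Y$ is bounded. The values of $a'$ lie strictly between its extreme points. Taking $y_j=\max\mathcal Y$ where $h_j>0$, and $y_j=\min\mathcal Y$ elsewhere, gives $h^Tr>0$. The opposite choice gives $h^Tr<0$.

Now suppose that $\mathcal Y$ is unbounded, say from above. We first show that the Jacobian $\partial r/\partial y=(I+WG)^{-1}$ is bounded over all non-negative diagonal $W$. This is a bound of the type in Stewart (1989). We have
$$\det(I+WG)=\sum_{Q\subseteq\{1,\dots,m\}}\det(G_{QQ})\prod_{j\in Q}W_{jj},$$
with non-negative coefficients. By multilinearity in the rows, each cofactor is a linear combination of the same monomials, and the coefficient for $Q$ is a determinant containing the rows $Q$ of $G$. If $\det G_{QQ}=0$, those rows are linearly dependent because $G\succeq0$, so the coefficient vanishes. Each cofactor is thus bounded in absolute value by a constant times the determinant. Hence $r(y)$ is Lipschitz.

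Choose $j$ with $h_j\ne0$, and let $\iota_j$ be the $j$th coordinate vector. For $t\ge0$, setting $r=t\iota_j$ in (10) gives a vector $y$ whose coordinates lie in the convex hull of $\mathcal Y$. By (C1), it is within a bounded distance of $\mathcal Y^m$. Letting $t\to\infty$ shows that $h^Tr$ is unbounded on $\mathcal Y^m$. □

# B Proofs

## B.1 Proof of Theorem 1

By passing to subsequences, it suffices to treat two cases.

- **Case I:** $m_H\to\infty$. Then $\tau/m_H\to0$ by (C5a).
- **Case II:** $m_H$ is bounded, and $\bar m$ either is bounded or diverges. Then $\lambda\delta_n\to0$, so $\lambda\ll n^{1/2}$ and $\tau\to1$. We reset $\tau=1$ in this case.

In both cases $\lambda\le n^{1/2}\tau$ for large $n$. By (C4), $\|v_S\|=O_p(1)$, and for $l\in R$ the weight $w_l$ is within $O_p(\delta_n)$ of a positive constant.

At least $n/(2m_H)$ clusters have size at most $2m_H$. In Case II, (C2) therefore provides a set $\mathcal I=\{i\le\pi n\}$ and a constant $M_0$ such that
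$$\max_{i\in\mathcal I}m_i\le M_0,\qquad\sum_{i\in\mathcal I}X_i^TX_i\succeq cnI. \tag{11}$$

**Step 1: rates for a given ridge matrix.** For $K\in\mathcal K$, let $\beta(K)$ maximize $\sum_if_i(\beta,K)-\lambda\sum_{k\in S}v_k|\beta_k|$ over $\mathcal B$. By strict concavity it is unique and continuous in $K$. All bounds in Steps 1 and 2 are uniform in $K\in\mathcal K$.

Let $d=\beta(K)-\beta_0$. For $u=Pd$ or $u=P_\perp d$, a small move in direction $-u$ stays in $\mathcal B$. Therefore
$$u^TU(\beta(K),K)\ge-\lambda\|v_S\|\,\|u\|. \tag{12}$$

First take $u=P_\perp d$. Lemma 1(c) at the point $\beta_0+Pd$, together with (6), gives $\|U(\beta_0+Pd,K)\|=O_p(N^{1/2}+n\tau)$. By Lemma 2(a),
$$u^TU(\beta(K),K)\le u^TU(\beta_0+Pd,K)-N\nu^2/\Omega_n.$$
Combining this with (12) yields
$$\nu=O_p(N^{-1/2}+\tau/\bar m). \tag{13}$$

Next take $u=Pd$. Then $X_iu=Z_iA_iu$, so $u^TU=\sum_i(A_iu)^TKb_i$. Substitute
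$$b_i=b_{0i}+\chi_i-A_iPd+O\{T_i(\tau/m_i+\nu)\}, \tag{14}$$
which follows from Lemma 1(b). The sum $\sum_iA_i^TK(b_{0i}+\chi_i)$ is linear in $K$ and has independent centered terms, so it is $O_p(\tau n^{1/2})$ uniformly. Also $\sum_i\|A_iu\|^2=u^TJu\ge cn\|u\|^2$. Hence (12) gives
$$n\tau\|u\|=\tau\,O_p(n^{1/2}+n\tau/m_H+n\nu).$$
Since $m_H\le\bar m$,
$$\|d\|=O_p(n^{-1/2}+\tau/m_H). \tag{15}$$

**Step 2: localization.** Define $s_l(K)=n^{-1/2}\|b_{\bullet l}(\beta(K),K)\|$ and
$$K(s)=K_0+\lambda n^{-1/2}\operatorname{diag}(w_l/s_l).$$
We claim that the constants $\varrho$, $\Lambda$ and $0<s_-<s_+$ can be chosen so that, with probability tending to one,
$$\begin{aligned}&\beta(K)\text{ is interior to }\mathcal B\text{ and }s_l(K)\in[s_-,s_+]\quad\text{for all }K\in\mathcal K,\ l\in R,\\&K(s)\in\mathcal K\quad\text{for all }s\in[s_-,s_+]^{|R|}.\end{aligned} \tag{16}$$

*Case I.* Take $\varrho=1$, and take $s_\pm$ with $s_-<D_{0,ll}^{1/2}<s_+$ for all $l\in R$. The second line of (16) holds for large $\Lambda$. By (15), $d=o_p(1)$. By Lemma 1(a), Lemma 1(b) and (6),
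$$n^{-1}\sum_i\|b_i-b_{0i}\|^2\le n^{-1}\sum_iT_i(m_i^{-1/2}+\tau/m_i+\|d\|)=o_p(1).$$
So $s_l(K)\to D_{0,ll}^{1/2}$ in probability, which gives the first line.

*Case II.* Fix $\Lambda$ so that $K_0$ is interior to $\mathcal K$. We need a bound on $\|d\|$ that does not depend on $\varrho$. Let $M\ge M_0$ be a constant, and write $\Delta f_i=f_i(\beta(K),K)-f_i(\beta_0,K)$. Optimality gives $\sum_i\Delta f_i\ge-o_p(n)$.

For $m_i\le M$, bound $f_i(\beta_0,K)$ below by the objective at $b_{0i}$, and apply the first inequality in (7). The terms involving $b_i$ grow at most linearly and are absorbed by $-b_i^TKb_i/2$. This gives
$$\Delta f_i\le e_i^TX_id-\gamma_i\|X_id\|_1+T_i,$$
where $T_i$ depends on $M$ but not on $\varrho$. We have $\|X_id\|_1\ge c\|X_id\|^2/\|d\|$ and $\mathrm E\gamma_i\ge c$. By (11) and the law of large numbers,
$$\sum_{m_i\le M}\Delta f_i\le C_Mn-c_1n\|d\|+o_p(n),$$
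where $c_1>0$ depends on neither $M$ nor $\varrho$.

For $m_i>M$, concavity gives $\Delta f_i\le d^TX_i^Tr_i(\beta_0,K)$. We apply Lemma 1 at $\beta_0$, where its bounds can be taken free of $\varrho$. Using part (b) for $Pd$ and part (c) for $P_\perp d$,
$$\sum_{m_i>M}\Delta f_i\le\|d\|\Big\{O_p(n^{1/2})+M^{-1}\sum_iT_i\Big\}+\nu\Big\{O_p(N^{1/2})+\sum_{m_i>M}T_i\Big\}.$$
If $\bar m\to\infty$, the last term is $o_p(n)$ by (13). If $\bar m$ is bounded, there are at most $Cn/M$ clusters with $m_i>M$. In either situation the right side is at most $C_1n\|d\|/M+o_p(n)$, with $C_1$ free of $M$ and $\varrho$.

Choose $M\ge2C_1/c_1$. Then $\|d\|\le2C_M/c_1+o_p(1)$, so any $\varrho>2C_M/c_1$ makes $\beta(K)$ interior.

Lemma 1(a) now supplies $s_+$. For the lower bound, note that $b_{il}=(Z_iK^{-1}\iota_l)^Tr_i$. Lemma 3(b) gives $\mathrm Eb_{il}^2\ge c$ on $\Theta$ for $i\in\mathcal I$, and Lemma 3(a) then supplies $s_-$. Finally, $K(s)\to K_0$ uniformly in $s$ because $\lambda\ll n^{1/2}$. This proves (16).

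**Step 3: construction of the estimator.** On the event (16), the map $s\mapsto\{s_l(K(s))\}_{l\in R}$ takes $[s_-,s_+]^{|R|}$ continuously into itself. By Brouwer's theorem it has a fixed point $\hat s$. Put
$$\hat K=K(\hat s),\qquad \hat\beta=\beta(\hat K),\qquad\hat\theta=(\hat\beta,\hat K),\qquad\hat b_i=b_i(\hat\theta).$$
Then
$$Z_i^Tr_i=K_0\hat b_i+\big(\lambda w_l\hat b_{il}/\|\hat b_{\bullet l}\|\big)_{l\in R},$$
and $U(\hat\theta)$ is a subgradient of the fixed effects penalty at $\hat\beta$. In particular,
$$U(\hat\theta)=O_p(\lambda). \tag{17}$$
These are the optimality conditions for (1) restricted to $S$ and $R$. That problem is strictly concave, so $(\hat\beta,\hat b)$ is its unique solution. Moreover $\hat b_{\bullet l}\ne0$ for every $l\in R$.

We pad this solution with zeros and check the remaining optimality conditions, as in the primal-dual witness method (Wainwright, 2009). Let $x_{i(k)}$ and $z_{i(l)}$ denote columns of the full design matrices. For $k\notin S$, the derivative of the smooth part of the objective is $g_k=\sum_ix_{i(k)}^Tr_i$. For $l\notin R$, its gradient $g_{\bullet l}$ has entries $z_{i(l)}^Tr_i-\phi(D^-)_{lR}\hat b_i$. By Lemma 1, (6) and (13), both $|g_k|$ and $\|g_{\bullet l}\|$ are at most
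$$O_p(N^{1/2})+\sum_iT_i(\tau+m_i\nu)=O_p(N^{1/2}+n\tau).$$
For these indices, $1/v_k$ and $1/w_l$ are $O_p(\delta_n^\kappa)$. By (C5b), with probability tending to one, $|g_k|<\lambda v_k$ and $\|g_{\bullet l}\|<\lambda w_l$.

By concavity, the objective at any $(\beta,b)$ falls short of its value at the padded solution by at least
$$\sum_{k\notin S}(\lambda v_k-|g_k|)|\beta_k|+\sum_{l\notin R}(\lambda w_l-\|g_{\bullet l}\|)\|b_{\bullet l}\| .$$
Hence the padded solution is the unique maximizer of (1), with $\hat R=R$ and $\hat S\subseteq S$.

Part (ii) follows from (13), (15), Lemma 1(b) and (6). In Case I, consistency gives $\hat S=S$, which proves (i).

Under the conditions of (iii), we have $\hat K\to K_0$ in probability, $\nu=o_p(n^{-1/2})$ and $\sum_iA_i^T\hat K\chi_i=o_p(n^{1/2})$. Inserting (14) into (17) gives
$$\sum_iPA_i^TK_0(b_{0i}-A_iPd)=o_p(n^{1/2}),$$
which proves the expansion. If $X_i=Z_i$, then $A_i=P=I$ and the leading term is $n^{-1}\sum_ib_{0i}$.

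**Step 4: no true fixed effect is lost in Case II.** Fix $k\in S$. If $\bar m\to\infty$ and $\iota_k\perp V$, then $\hat\beta_k$ is consistent by (13), and there is nothing more to prove. Otherwise there is a fixed vector $u$ with
$$u_k=1,\qquad\sup_\Theta u^THu=O_p(n). \tag{18}$$
Indeed, if $\iota_k\not\perp V$, take $u\in V$ and use $h=-A_iu$ in (4). If $\bar m$ is bounded, take $u=\iota_k$, and use $h=0$ and Lemma 1(a).

Form a second dataset by replacing the clusters in $\mathcal I$, including their random effects, with independent copies. A prime marks quantities computed from this dataset, including the weights. Let $\mathcal F$ be the $\sigma$-field it generates. The original clusters in $\mathcal I$ are independent of $\mathcal F$. Off the primed version of the event (16), set $\hat\theta'=(\beta_0,K_0)$. Define
$$\Xi(\theta)=n^{-1/2}\{U(\theta)-U'(\theta)\}=n^{-1/2}\sum_{i\in\mathcal I}X_i^T\{r_i(\theta)-r_i'(\theta)\}.$$
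By Lemma 3(a), its supremum norm and Hölder seminorm are $O_p(1)$.

*The two fits are close.* Write $\hat\theta-\hat\theta'=(x,\Gamma)$. By (17) for both datasets, $U'(\hat\theta)-U'(\hat\theta')=O_p(n^{1/2})$. Lemma 2 for the primed data gives
$$n^{1/2}\|x\|+\|b'(\hat\theta)-b'(\hat\theta')\|=O_p(1+n^{1/2}\|\Gamma\|).$$
By Lemma 3(a), $\hat s_l^2-n^{-1}\|b'_{\bullet l}(\hat\theta)\|^2=O_p(n^{-1/2})$. Since $\hat s_l\ge s_-$, it follows that $\hat s_l-\hat s_l'=O_p(n^{-1/2}+\|\Gamma\|)$. The formula for $K(s)$ now gives
$$\|\Gamma\|\le\lambda n^{-1/2}\,O_p(1)\,(\delta_n+\|\Gamma\|).$$
Because $\lambda\delta_n\to0$ and $\lambda n^{-1/2}\to0$, we conclude that $\Gamma=o_p(n^{-1/2})$ and $x=O_p(n^{-1/2})$. Hölder continuity of $\Xi$ and (17) then yield
$$\Xi(\hat\theta')=\Xi(\hat\theta)+o_p(1)=-n^{-1/2}U'(\hat\theta)+o_p(1). \tag{19}$$

*A zero estimate puts $\Xi(\hat\theta')$ in a thin set.* For $\epsilon>0$, define
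$$\mathcal A_\epsilon=\{-n^{-1/2}U'(\beta,K)+\xi:\ (\beta,K)\in\Theta,\ \beta_k=0,\ \|K-\hat K'\|\le\epsilon n^{-1/2},\ \|\xi\|\le\epsilon\}.$$
This compact set is determined by the primed data. By (19) and the bound on $\Gamma$,
$$\Pr(\hat\beta_k=0)\le\Pr\{\Xi(\hat\theta')\in\mathcal A_\epsilon\}+o(1). \tag{20}$$

Suppose two points of $\mathcal A_\epsilon$ differ by $t\iota_k$. Apply Lemma 2(b) for the primed data to the two corresponding parameter values, and let $h$ be the difference of their $\beta$ components. Then $h_k=0$ and
$$\bar Hh=n^{1/2}(t\iota_k+\xi)+\zeta,\qquad\|\xi\|\le2\epsilon,\qquad\|\zeta\|_{\bar H^{-1}}\le2\epsilon\Omega_n' .$$
Multiplying by $\iota_k^T\bar H^{-1}$ makes the left side vanish. The Cauchy–Schwarz inequality gives
$$n^{1/2}|t|\,\|\iota_k\|_{\bar H^{-1}}\le n^{1/2}\|\xi\|_{\bar H^{-1}}+\|\zeta\|_{\bar H^{-1}}.$$
Also $1=u_k\le\|\iota_k\|_{\bar H^{-1}}\|u\|_{\bar H}$. By (18) and Lemma 2(a), we obtain $|t|\le\epsilon\Omega_n^*$, where $\Omega_n^*=O_p(1)$ is $\mathcal F$-measurable and free of $\epsilon$. Thus every line parallel to $\iota_k$ meets $\mathcal A_\epsilon$ in a set of diameter at most $\epsilon\Omega_n^*$.

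*The thin set has small probability.* Given $\mathcal F$, the point $\hat\theta'$ is fixed, and $\Xi(\hat\theta')$ is a constant plus a normalized sum of independent centered vectors with uniformly bounded third moments. By Lemma 3(b) and (11), its conditional covariance matrix lies between $cI$ and $CI$.

By Lyapunov's central limit theorem, the Prokhorov distance between its conditional law and the normal law with the same mean and covariance tends to zero. This is uniform in $\hat\theta'$, because the distance is translation invariant and the theorem applies along every non-random sequence in $\Theta$.

Under that normal law, coordinate $k$ given the others has variance at least $c$, and hence a bounded density. The $\epsilon$-neighborhood of $\mathcal A_\epsilon$ is contained in $\mathcal A_{2\epsilon}$. Therefore
$$\Pr\{\Xi(\hat\theta')\in\mathcal A_\epsilon\}\le\mathrm E\min(1,C\epsilon\Omega_n^*)+o(1).$$
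Letting $n\to\infty$ and then $\epsilon\to0$ in (20) gives $\Pr(\hat\beta_k=0)\to0$. This completes the proof of (i). □

## B.2 Proof of Proposition 1

(a) At $(\beta_0,D_0)$ we have $\mathrm Ey_{ij}=e^{\psi_{ij}}$ and $\mathrm E\{y_{ij}(y_{ik}-1_{j=k})\}=e^{\psi_{ijk}}$. The gradient of (3) there is a sum of $n$ independent centered terms with bounded variances, so it is $O_p(n^{1/2})$.

The functions $\psi$ are linear in the parameters. On a unit ball around the truth, the negative Hessian in direction $(u,\Sigma)$ is thus at least
$$c\sum_i\Big\{m_i^{-1}\sum_j\psi_{ij}(u,\Sigma)^2+m_i^{-2}\sum_{j,k}\psi_{ijk}(u,\Sigma)^2\Big\}.$$
Now $\psi_{ijk}-\psi_{ij}-\psi_{ik}=z_{ij}^T\Sigma z_{ik}$, and (C2) gives $m_i^{-2}\sum_{j,k}(z_{ij}^T\Sigma z_{ik})^2\ge c\|\Sigma\|^2$. So each summand is at least $c\{\|\Sigma\|^2+m_i^{-1}\sum_j(x_{ij}^Tu)^2\}$, and the sum is at least $cn(\|u\|^2+\|\Sigma\|^2)$. Concavity gives the result.

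(b) Appendix A and Step 1 do not use that the included coefficients and variances are non-zero. Apply them to the full model with $\lambda=0$ and $K=\phi D^{-1}$. By (15), the constrained maximizer is interior with probability tending to one, hence global, and has the stated rate. By Lemma 1(b),
$$\tilde b_i=b_{0i}+\chi_i+O\{T_i(m_i^{-1}+\|d\|)\}.$$
The terms $b_{0i}\chi_i^T$ are independent and centered, and $\mathrm E\|\chi_i\|^2\le C/m_i$. Hence $\tilde D-D_0=O_p(n^{-1/2}+m_H^{-1})$. □

## B.3 Proof of Theorem 2

(a) Let $\bar y_i$ be the cluster means, and let $\varsigma(\beta)^2=\sum_i(\bar y_i-\beta)^2$. For given $\beta$, the maximizing random effects are
$$b_i=\vartheta(\bar y_i-\beta),\qquad\vartheta=\frac{\{m-\lambda w_1/\varsigma(\beta)\}_+}{m+D^{-1}}.$$
Apart from the penalty on $\beta$, the profiled objective is strictly decreasing in $\varsigma$. Hence $\varsigma(\hat\beta)\le\varsigma(0)$, and $\varsigma(0)\le2n^{1/2}$ with probability tending to one. On that event,
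$$1-\vartheta\ge\min\{1,\lambda w_1/(2mn^{1/2})\}.$$
Since $w_1\to\sigma^{-2\kappa}$ in probability, the first claim follows. Under the conditions of the second claim, $m^{1/2}(1-\vartheta)\to\infty$ in probability, while
$$(\hat b_1-b_{01})-(\hat b_2-b_{02})=-(1-\vartheta)(b_{01}-b_{02})+O_p(m^{-1/2}).$$
This proves the second claim.

(b) Consider a cluster with random effect covariate $z\in\{1,2\}$ and response total $Y$. Let $\alpha_0$ and $\alpha$ be the true and fitted fixed parts of its linear predictor. At $K=K_0=D^{-1}$, the total residual $t$ solves
$$Y=t+m\exp(\alpha+z^2Dt).$$
The function $\mu_z(\alpha;\alpha_0)=\mathrm Et$ is continuous, and is strictly decreasing in $\alpha$.

Put $\alpha=\alpha_0+h$, with $h$ fixed, and let $\alpha_0\to-\infty$. We consider the fitted total $Y-t$.

- On $\{Y=0\}$ it equals $me^\alpha\{1+o(1)\}$.
- On $\{Y=1\}$ it is at most $me^{\alpha+z^2D}$.
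- On $\{Y\ge2\}$ it is at most $Y(Y-1)$, once $me^\alpha<1$.

As $\mathrm EY=me^{\alpha_0+z^2\sigma^2/2}$ and $\mathrm E\{Y(Y-1)\}=O(e^{2\alpha_0})$, we obtain
$$\frac{\mu_z(\alpha_0+h;\alpha_0)}{me^{\alpha_0}}\to e^{z^2\sigma^2/2}-e^h. \tag{21}$$
So, for sufficiently negative $\alpha_0$, the function $\mu_z(\cdot;\alpha_0)$ has a unique zero $\alpha_z^*(\alpha_0)$. This zero is continuous in $\alpha_0$, and $\alpha_z^*(\alpha_0)-\alpha_0\to z^2\sigma^2/2$. Define
$$\beta_2^*=\alpha_2^*(\beta_{01}+\beta_{02})-\alpha_1^*(\beta_{01}).$$
For sufficiently negative $\beta_{01}$, this is within $\sigma^2/4$ of $\beta_{02}+3\sigma^2/2$ for all $\beta_{02}\in[-2\sigma^2,0]$.

The construction of the restricted estimator in Steps 1–3 does not use (C5b). It gives $\hat\beta\in\mathcal B$, $\hat K\to K_0$ and $U(\hat\theta)/n\to0$ in probability. If $\beta_{02}\ne0$, the restricted model is the full model, and Lemma 3(a) gives $\hat\beta_2\to\beta_2^*$ in probability. This limit is positive at $\beta_{02}=-\sigma^2$ and negative at $\beta_{02}=-2\sigma^2$. By continuity it vanishes in between, which proves the first two claims.

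Now let $\beta_{02}=0$. The restricted estimate of $\beta_1$ converges to the zero of $\mu_1+\mu_2$, which lies strictly between $\alpha_1^*(\beta_{01})$ and the larger value $\alpha_2^*(\beta_{01})$. There $\mu_2>0$, so the score for $\beta_2$ at the restricted estimate exceeds $cn$ with probability tending to one.

If $\hat\beta_2=0$, the estimator equals the restricted one, and optimality requires $\lambda|\tilde\beta_2|^{-\kappa}\ge cn$. Hence $\Pr(\hat\beta_2=0)\to1$ implies
$$\Pr\big(|n^{1/2}\tilde\beta_2|^\kappa\le\lambda n^{\kappa/2-1}/c\big)\to1.$$
A non-degenerate normal limit then forces $\lambda n^{\kappa/2-1}\to\infty$.

The maximizer of (3) has such a limit by Taylor expansion and the central limit theorem. Its Hessian divided by $n$ has a non-singular limit by Section B.2. Its score in any non-zero direction is, in at least one of the two groups, a non-trivial combination of $Y$ and $Y(Y-1)$ plus a constant, and so has positive variance.

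(c) Here $m_H^{-1}\sim n_1/n$ and $V=\mathbb R$, so we are in Case I, with $d=o_p(1)$ and $\hat K\to D^{-1}$ in probability. By (4) and (17), $\sum_i\hat b_i=o_p(n^{1/2})$. By (14), the clusters of size $n$ contribute $-(n-n_1)d+O_p(n^{1/2})$ to this sum. For the singletons, $b_i(\theta)$ has Lipschitz constant $T_i$, so they contribute $n_1\{D\mu_1(\beta_0;\beta_0)+o_p(1)\}$, with $\mu_1$ computed for $m=1$. Therefore $m_Hd\to D\mu_1(\beta_0;\beta_0)$ in probability. By (21) with $h=0$, this limit is positive for sufficiently negative $\beta_0$. □
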